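# A Short Convergence Proof for the Regularized Projection Method for Complementarity Problems with H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the complementarity problem for $Mx+\phi(x)$, where $M$ is an H-matrix with positive diagonals and $\phi$ is a continuous, monotonically increasing diagonal function. Alefeld and Chen proved that their projection method converges linearly to the solution of a regularized problem from every nonnegative starting point, given finite, inclusion monotone slope bounds and a relaxation parameter in $(0,1]$. We give a short proof of this theorem, including the existence result and the componentwise error bound on which the method rests. The only theorem used is Banach's fixed point theorem. The proof also yields an explicit contraction factor that holds from the first iteration.

**Key words** Complementarity problems, H-matrices, regularization, projection, error bounds.

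**Mathematics Subject Classification (2020)** 90C33, 65G20

## 1 Introduction

Let $M$ be a real $n\times n$ matrix and let

$$F(x)=Mx+\phi(x),\qquad \phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))^T,$$

where, throughout the paper, each $\phi_i:R\to R$ is continuous and nondecreasing. The complementarity problem $x\ge0$, $F(x)\ge0$, $x^TF(x)=0$ is equivalent to

$$H(x):=\min(x,F(x))=0. \tag{1.1}$$

In applications the slopes of $\phi$ may be unbounded near the origin.

**Example 1.1** [2, 4]. The reaction-diffusion equation $-\triangle u+\lambda u^p=0$, $u\ge0$, with $\lambda>0$ and $0<p<1$, gives rise to a free boundary problem. With Dirichlet data, its finite difference approximation has the form (1.1) with $\phi_i(t)=\lambda\max(0,t)^p+q_i$.

Alefeld and Chen [2] replace (1.1) by a regularized equation and solve the latter by a splitting iteration, followed by projection onto an interval that contains the solution. Their main result [2, Theorem 4.1] is the global linear convergence of this method. It assumes that $M$ is an H-matrix with positive diagonals, that the relaxation parameter lies in $(0,1]$, and that the slope bounds used by the method are finite and inclusion monotone.

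Their proof has three stages. Existence comes from the theory of uniform P-functions [9]. The enclosing intervals come from a mean value formula for the min function, an inverse matrix estimate of Chen and Xiang [7], and a comparison of Neumann series. Convergence follows by passing to the limit in the iteration matrices, applying the regular splitting theorem [13], and choosing a norm adapted to the spectral radius of the limit.

Earlier, Alefeld and Wang [3] obtained enclosures and uniqueness for the same class of problems. For linear problems, projected splitting methods were analyzed by Ahn [1]. The recent treatment of the linear case in [12, Section 5.2] uses a weighted maximum norm, but constructs the weight from the iteration matrix, whose spectral radius is again estimated by splitting theory.

In this paper the first two stages are replaced by one inequality, (2.3), obtained by solving the $i$-th equation of $H(x)=h$ for the $i$-th unknown. Keeping $h$ fixed gives existence and uniqueness, and letting $h$ vary gives the error bound. The third stage is replaced by a second inequality, (4.5), in which the two parts of the splitting are added together again. No iteration matrix is formed, and one norm, depending only on $M$, serves throughout.

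The devices themselves are classical. The inversion of the diagonal part is taken from the theory of the equation $Mx+\phi(x)=0$ in Ortega and Rheinboldt [11, Chapter 13]. Weighted maximum norms, and the use of a common bound for old and new components, are familiar from Gauss-Seidel and asynchronous iterations [5, 6]. Our contribution is the resulting proof of the theorem of [2] together with its prerequisites.

Section 2 treats the regularized equation and Section 3 the error bound. Section 4 proves the convergence theorem, and Section 5 evaluates its constants for Example 1.1.

We use the following notation. Inequalities, absolute values, min and max are taken componentwise, and $e=(1,\dots,1)^T$. For an interval vector $[a]$, $\Pi_{[a]}$ is the componentwise projection onto $[a]$. We write $M=D-B$, where $D$ is the diagonal part of $M$.

Except in Remark 3.1, $M$ is an *H-matrix with positive diagonals*. This means that $D=\operatorname{diag}(d_i)$ with $d_i>0$, and that $\tilde M=D-|B|$ has a nonnegative inverse. We set

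$$C=\tilde M^{-1}\max(D,I),\qquad v=\tilde M^{-1}e.$$

Then $v\ge0$ and

$$|B|v=Dv-e. \tag{1.2}$$

In particular $Dv\ge e$, so $v>0$ and $\|z\|_v=\max_i|z_i|/v_i$ is a norm, with $|z|\le\|z\|_v\,v$. For a diagonal matrix $Q$ with $Qv\ge e$, put $\sigma(Q)=1-1/\|Qv\|_\infty\in[0,1)$. Dividing row $i$ by $(Qv)_i$ shows that, for $t\ge0$,

$$Q|z|\le t\,(Qv-e)\quad\Longrightarrow\quad\|z\|_v\le\sigma(Q)\,t. \tag{1.3}$$

## 2 Regularization method

For $\epsilon\ge0$, the regularized equation of [2] is

$$H(x)=\epsilon e. \tag{2.1}$$

We allow an arbitrary right-hand side.

**Lemma 2.1** *Let $M$ be an H-matrix with positive diagonals. Then $H(x)=h$ has exactly one solution for every $h\in R^n$.*

**Proof:** The function $f_i(t)=d_it+\phi_i(t)$ is continuous and its difference quotients are at least $d_i$. It is therefore an increasing bijection of $R$, and its inverse $g_i$ has Lipschitz constant $1/d_i$. Let $f$ and $g$ be the corresponding diagonal functions.

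The equation $H(x)=h$ reads $\min(x-h,\,f(x)-Bx-h)=0$. Whether the minimum of two numbers vanishes depends only on their signs, and $f(x)-(Bx+h)$ has the same signs as $x-g(Bx+h)$. Hence

$$H(x)=h\quad\Longleftrightarrow\quad x=T_h(x):=\max(h,\,g(Bx+h)). \tag{2.2}$$

Since $|\max(a,b)-\max(a',b')|\le\max(|a-a'|,|b-b'|)$, we have, for all $x,u,h,k\in R^n$,

$$
\begin{aligned}
D|T_h(x)-T_k(u)|&\le\max\big(D|h-k|,\ |B||x-u|+|h-k|\big)\\
&\le|B||x-u|+\max(D,I)|h-k|.
\end{aligned}\tag{2.3}
$$

For $k=h$, the right-hand side is at most $\|x-u\|_v(Dv-e)$ by (1.2). Thus $T_h$ is a contraction of $R^n$ by (1.3), and it has exactly one fixed point by Banach's theorem. ∎

We denote the solutions of (1.1) and (2.1) by $x^*$ and $x^*_\epsilon$.

## 3 Error bounds

Inequality (2.3) also gives the error bound of [2, Theorem 3.2].

**Theorem 3.1** *Let $M$ be an H-matrix with positive diagonals. Then*

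$$|x-u|\le C\,|H(x)-H(u)|\qquad\text{for all }x,u\in R^n.$$

*In particular $|x^*_\epsilon-x^*|\le\epsilon\,Ce$, so that $x^*_\epsilon\to x^*$ as $\epsilon\downarrow0$.*

**Proof:** Take $h=H(x)$ and $k=H(u)$. By (2.2), $T_h(x)=x$ and $T_k(u)=u$, so (2.3) becomes $\tilde M|x-u|\le\max(D,I)|h-k|$. Multiply by $\tilde M^{-1}\ge0$. ∎

**Remark 3.1** The results of [2] for P-matrices are not needed below, but they too have a short proof, in the manner of the linear estimates in [7, 10]. If $M$ is a P-matrix, that is, all its principal minors are positive, there is $c>0$ with $\max_iz_i(Mz)_i\ge c\|z\|_\infty^2$ for all $z$ [8]. Take a maximizing index $i$ for $z=x-u\ne0$, and interchange $x$ and $u$ if necessary so that $z_i>0$. Since $\phi_i$ is nondecreasing,

$$H_i(x)-H_i(u)\ge\min(z_i,(Mz)_i)=\frac{z_i(Mz)_i}{\max(z_i,(Mz)_i)}\ge\frac{c\,\|x-u\|_\infty}{\max(1,\|M\|_\infty)}.$$

So the continuous map $H$ is injective and has closed range. By invariance of domain, a continuous injection $R^n\to R^n$ has open range, and hence $H$ is bijective. Moreover $\|x^*_\epsilon-x^*\|_\infty\le\epsilon\max(1,\|M\|_\infty)/c$. This gives Theorems 2.1 and 3.1 of [2], the latter without its strict complementarity and slope assumptions.

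## 4 Projection methods

Fix $\epsilon>0$ and put $\psi(y)=\phi(y+\epsilon e)+\epsilon(M-I)e$. In the variable $y=x-\epsilon e$, equation (2.1) becomes

$$G(y):=\min(y,\,My+\psi(y))=0, \tag{4.1}$$

because $G(y)=H(y+\epsilon e)-\epsilon e$. By Lemma 2.1 and Theorem 3.1, its unique solution $y^*=x^*_\epsilon-\epsilon e\ge0$ satisfies

$$y^*\in\mathcal E(y):=\big[\,y-C|G(y)|,\ y+C|G(y)|\,\big]\qquad\text{for every }y\in R^n. \tag{4.2}$$

As in [2], let $0<\omega\le1$ and let $B=R+S$ with $|B|=|R|+|S|$. The choice $R=0$ gives a Jacobi-type method. Taking the strictly lower triangular part of $B$ for $R$ gives a method of Gauss-Seidel or SOR type.

**Projection Method** [2]

**Initial Step** Take any $y^0\ge0$ and put $[y^0]=\mathcal E(y^0)\cap R^n_+$.

**Iteration** For $l=0,1,2,\dots$

**Step 1** Choose a diagonal matrix $\delta^l\ge0$ whose $i$-th diagonal entry is an upper bound for the difference quotients of $\psi_i$ on the $i$-th component of $[y^l]$.

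**Step 2** With $Q_l=(D+\delta^l)/\omega$, determine $\hat y^{l+1}$ from

$$Q_l\hat y^{l+1}=\max\big(0,\ R\hat y^{l+1}+Sy^l+(Q_l-D)y^l-\psi(y^l)\big). \tag{4.3}$$

**Step 3** Choose an interval vector $[y^{l+1}]\subseteq[y^l]$ that contains $y^*$.

**Step 4** Put $y^{l+1}=\Pi_{[y^{l+1}]}(\hat y^{l+1})$.

We assume that the slope bounds in Step 1 exist and that, for some diagonal matrix $\Delta$,

$$\delta^l\le\Delta\qquad\text{for all }l. \tag{4.4}$$

**Remark 4.1** Equation (4.3) is [2, (4.5)] multiplied by $Q_l$, since $\delta^l+\frac{1-\omega}{\omega}(D+\delta^l)=Q_l-D$. Here $\delta^l$ is the upper slope bound of [2]. The lower slope bound does not enter the iteration.

Condition (4.4) adds nothing to the hypotheses of [2]. There the slope bounds are assumed to exist and to be inclusion monotone, and since the intervals are nested, (4.4) holds with $\Delta=\delta^0$. Such bounds exist, for example, if every $\phi_i$ is Lipschitz continuous on compact subsets of $(0,\infty)$.

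**Remark 4.2** By (4.2), $y^*\in[y^0]$, and both choices proposed in [2] for Step 3 are admissible, namely $[y^{l+1}]=[y^l]$ and $[y^{l+1}]=\mathcal E(\hat y^{l+1})\cap[y^l]$. For any admissible choice, $[y^l]$ contains both $y^*$ and $y^l$.

We now prove convergence. Fix $l$ and write $Q=Q_l$, $y=y^l$ and $\hat y=\hat y^{l+1}$. Since $\omega\le1$, we have $Q-D\ge\delta^l\ge0$.

First, (4.3) determines $\hat y$ uniquely. Indeed, changing $\hat y$ by $z$ changes the right-hand side by at most $|R||z|\le\|z\|_v(Qv-e)$. By (1.3), $Q^{-1}$ times the right-hand side is a contraction in $\hat y$.

Next, (4.1) gives $\min(Qy^*,My^*+\psi(y^*))=0$, that is,

$$Qy^*=\max\big(0,\ Ry^*+Sy^*+(Q-D)y^*-\psi(y^*)\big).$$

As $y,y^*\in[y^l]$, we have $\psi(y)-\psi(y^*)=W(y-y^*)$ with a diagonal matrix $0\le W\le\delta^l$. Thus $|Q-D-W|\le Q-D$. Subtract the last display from (4.3) and put $t=\max(\|\hat y-y^*\|_v,\|y-y^*\|_v)$. Using $|R|+|S|=|B|$ and (1.2), we obtain

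$$
\begin{aligned}
Q|\hat y-y^*|&\le|R||\hat y-y^*|+(|S|+Q-D)|y-y^*|\\
&\le t\,(|B|+Q-D)v\;=\;t\,(Qv-e).
\end{aligned}\tag{4.5}
$$

By (1.3), $\|\hat y-y^*\|_v\le\sigma(Q)\,t$. Since $\sigma(Q)<1$, this forces $t=\|y-y^*\|_v$.

Finally, projection onto an interval containing $y^*$ moves no component further from $y^*$, so $|y^{l+1}-y^*|\le|\hat y-y^*|$. Since $\sigma(Q)\le\sigma((D+\Delta)/\omega)$ by (4.4), we have proved the theorem of Alefeld and Chen in the following form. ∎

**Theorem 4.1** *Let $M=D-R-S$ be an H-matrix with positive diagonals, where $D$ is its diagonal part and $|R+S|=|R|+|S|$. Let $\phi$ be a continuous, monotonically increasing diagonal function, and let $\epsilon>0$, $0<\omega\le1$ and $y^0\ge0$. Suppose that the slope bounds in Step 1 exist and satisfy (4.4), as inclusion monotone bounds do. Then (4.1) has a unique solution $y^*$, the projection method is well defined, and for all $l\ge0$,*

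$$\|y^{l+1}-y^*\|_v\le\|\hat y^{l+1}-y^*\|_v\le\Big(1-\frac{\omega}{\|(D+\Delta)v\|_\infty}\Big)\|y^l-y^*\|_v, \tag{4.6}$$

*where $v=\tilde M^{-1}e$. In particular, $y^l$ converges to $y^*$ at least linearly.*

**Remark 4.3** The statement in [2] also requires $(D-\omega|R|)^{-1}\ge0$. We have not used this condition. It holds automatically, by the Neumann series, because $\|\omega D^{-1}|R|\|_v\le\sigma(D)<1$.

**Remark 4.4** It is remarked in [2] that convergence persists for $\omega$ slightly larger than 1. The proof above gives the range known for linear problems (see, e.g., [12, Theorem 5.2]),

$$1<\omega<\frac{2}{1+\rho},$$

where $\rho$ is the spectral radius of $D^{-1}|B|$. For such $\omega$, put $\kappa=2/\omega-1\in(\rho,1)$. Then $(\kappa D-|B|)^{-1}\ge0$ by the Neumann series. We take $v=(\kappa D-|B|)^{-1}e$ as the weight, so that $v>0$ and $|B|v=\kappa Dv-e$. Since $D\le D+W\le\omega Q$,

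$$Q-D-W\le Q-\kappa D,\qquad D+W-Q\le(\omega-1)Q=Q-\kappa\omega Q\le Q-\kappa D.$$

Thus $|Q-D-W|\le Q-\kappa D$, and in particular $Q\ge\kappa D$. Hence $|R|v\le Qv-e$ as before, and (4.5) holds with $\kappa D$ in place of $D$. So the method is well defined and (4.6) holds with the new weight.

## 5 An example

Consider Example 1.1 on the unit square, discretized by the five-point formula with mesh width $1/m$. Then $M=\tilde M$ has a nonnegative inverse and $D=4m^2I$. The slopes of $\psi_i$ on $[0,\infty)$ are at most $\lambda p\epsilon^{p-1}$, so we may choose $\delta^l\le\Delta=\lambda p\epsilon^{p-1}I$.

Let $w$ be the vector of values of $z_1(1-z_1)/2$ at the interior grid points $(z_1,z_2)$. The five-point formula is exact for this function, and its boundary values are nonnegative. Hence $Mw\ge e$, and so $v\le w\le e/8$. For $0<\omega\le1$, Theorems 4.1 and 3.1 give

$$\|y^{l+1}-y^*\|_v\le\Big(1-\frac{8\omega}{4m^2+\lambda p\epsilon^{p-1}}\Big)\|y^l-y^*\|_v,\qquad\|x^*_\epsilon-x^*\|_\infty\le\frac{m^2\epsilon}{2}.$$

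Decreasing $\epsilon$ improves the second bound and weakens the first. This is consistent with the growth of the iteration counts reported for $\omega=1$ in [2, Table 1].
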